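\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Gaussian squares and singular spectra under a one-sided covariance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sequences whose covariances are bounded from above, but not in absolute value, by a power law with exponent $\gamma$. For Gaussian sequences, we find the best exponent in the strong law of large numbers for the squares. For stationary sequences, we find the least possible Hausdorff dimension of the spectral measure. Both are given by a piecewise linear function of $\gamma$ with corners at $\frac13$, $\frac12$ and $\frac23$. A singular spectrum is possible exactly when $\gamma\le\frac23$, whereas the classical threshold for two-sided bounds is $\frac12$.
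\end{abstract}

\maketitle

\section{Introduction and main theorems}

Let $X_1,X_2,\ldots$ be real random variables with mean zero and finite variance. Abdesselam~\cite{Abdesselam} obtained an almost sure rate of convergence for their averages under the hypothesis
\begin{equation}
\forall (m,n)\in\mathbb{N}^2,\ \ \E X_mX_n\le\frac{K}{(1+|m-n|)^{\gamma}}\ ,
\label{Hyp}
\end{equation}
where $\gamma,K>0$. There is no absolute value in (\ref{Hyp}), and none is needed for averages, since negative correlations reduce their variance. For Gaussian variables, however, a negative correlation becomes a positive one upon squaring. What does (\ref{Hyp}) then say about
\[
W_N=\frac1N\sum_{n=1}^N\left(X_n^2-\E X_n^2\right)\ ,
\]
and does the missing absolute value cost anything? The answer involves the function
\[
D(\gamma)=\left\{
\begin{array}{cll}
2\gamma & {\rm if} & 0<\gamma\le 1/3\ ,\\
(1+\gamma)/2 & {\rm if} & 1/3\le\gamma\le 1/2\ ,\\
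3\gamma/2 & {\rm if} & 1/2\le\gamma\le 2/3\ ,\\
1 & {\rm if} & \gamma\ge 2/3\ .
\end{array}
\right.
\]

\begin{Theorem}\label{squareThm}
Let $\gamma>0$.

{\rm (a)} If the $X_n$ are jointly Gaussian and satisfy {\rm (\ref{Hyp})}, then $N^{\alpha}W_N\to0$ almost surely, for every $\alpha<D(\gamma)/2$.

{\rm (b)} There is a stationary Gaussian sequence of variance one, satisfying {\rm (\ref{Hyp})} with $K=1$, such that $\limsup N^{\alpha}|W_N|=\infty$ almost surely, for every $\alpha>D(\gamma)/2$.
\end{Theorem}

Write $\T=\mathbb{R}/\mathbb{Z}$, $e(x)=e^{2\pi ix}$ and $\wh\mu(n)=\int_\T e(-nx)\,d\mu(x)$. If the sequence is weakly stationary, its spectral measure is the symmetric positive measure $\mu$ on $\T$ with $\E X_mX_n=\wh\mu(m-n)$. Part (b) above comes from the following description of how small a set can carry $\mu$.

\begin{Theorem}\label{dimThm}
{\rm (a)} The spectral measure of a weakly stationary sequence satisfying {\rm (\ref{Hyp})} vanishes on all Borel sets of Hausdorff dimension less than $D(\gamma)$. If $\gamma>\frac23$, it has a density in $L^3(\T)$.

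{\rm (b)} If $0<\gamma\le\frac23$, there is a stationary Gaussian sequence of variance one, satisfying {\rm (\ref{Hyp})} with $K=1$, whose spectral measure is carried by a Borel set of Lebesgue measure zero and Hausdorff dimension $D(\gamma)$.
\end{Theorem}

The transition at $\frac23$ can be located more precisely. Given $\Phi:\mathbb{N}\to(0,\infty)$, let $\M_\Phi$ be the set of symmetric probability measures on $\T$ with $\wh\mu(n)\le\Phi(n)$ for all $n\ge1$. It contains the Lebesgue measure, and it is compact and metrizable in the weak topology.

\begin{Theorem}\label{critThm}
Suppose $\Phi$ is nonincreasing.

{\rm (a)} If $\sum_n n\,\Phi(n)^3<\infty$, every measure in $\M_\Phi$ has a density in $L^3(\T)$.

{\rm (b)} If $\sum_{n\ge16} n\,\Phi(n)^3(\log\log n)^{-2}=\infty$, the singular measures form a residual, hence nonempty, subset of $\M_\Phi$.
\end{Theorem}

Note that Theorem \ref{squareThm}(a) does not require stationarity. Two borderline cases are left open: the value $\alpha=D(\gamma)/2$ in Theorem \ref{squareThm}, and the functions which fall between the two tests of Theorem \ref{critThm}, such as $\Phi(n)=n^{-2/3}(\log 2n)^{-1/3}$.

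With an absolute value in (\ref{Hyp}), the role of $D(\gamma)$ is played by $\min(2\gamma,1)$. The extremal measures are then those of Salem~\cite{Salem}, and singular measures exist exactly for $\gamma\le\frac12$, by Parseval's identity and the theorem of Ivashev-Musatov~\cite{IvashevM,Korner1}. So the absolute value affects the exponent precisely when $\frac13<\gamma<\frac23$. For $\gamma\le\frac13$, our examples are essentially the classical ones, and the point is that a one-sided bound suffices. Strong laws such as those of~\cite{Abdesselam,Lyons} do not apply directly to the squares, because they would need a decay hypothesis on $(\E X_mX_n)^2$. Stationary sequences with no positive correlations at all are treated in~\cite{DoslaA}. The one-sided conditions of~\cite{KozmaO} are of a different kind: they restrict the size of the coefficients on a half-line of frequencies.

The closest earlier work we know is on finite graphs. The second eigenvalue $\lambda_2$ of a $d$-regular graph on $n$ vertices, with $d\le(\frac12-\eps)n$, is at least of order $d^{1/2}$, $n/d$ and $d^{1/3}$ in three successive ranges of $d$. This is due to Balla~\cite{Balla} and R\"aty, Sudakov and Tomon~\cite{RatyST}; see also~\cite{BallaRST,Ihringer}. If one sets $d=n^{D}$ and $\lambda_2/d=n^{-\gamma}$, these are the first three pieces of $D(\gamma)$. Our Lemma \ref{HSLem} uses the tools of those papers, namely traces of cubes and Schur products. Graphs coming from elliptic quadrics appear as extremal examples in~\cite{RatyST}, and the character sum we use is classical in the theory of two-weight codes~\cite{CalderbankK}.

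Our main task is to pass from such a finite object to a measure on the circle which obeys the bound at all frequencies. We first turn a piece of an elliptic cone over a finite field into a concentrated trigonometric polynomial whose large nonconstant coefficients are all negative. The usual next step would be to multiply polynomials living at different scales. This fails here, since two large negative coefficients produce a large positive one. We therefore damp the coefficients of each new factor by a few random translations, and we cancel the remaining terms of the wrong sign with a small undamped copy placed near the origin. The iteration is then handled by Baire's theorem, in the manner of K\"orner~\cite{Korner2}.

\section{Proof of parts (a)}

The first lemma assumes neither Gaussianity nor stationarity.

\begin{Lemma}\label{HSLem}
Under {\rm (\ref{Hyp})}, there is a constant $C=C(K,\gamma)$ such that, for every nonempty finite $J\subset\mathbb{N}$,
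\[
\sum_{(m,n)\in J^2}(\E X_mX_n)^2\le C\,|J|^{2-D(\gamma)}\log(2|J|)\ .
\]
\end{Lemma}

\noindent{\bf Proof:}
We may rescale so that $K=1$. Let $N=|J|$ and $P_t=\sum_{|k|<N}(1+|k|)^{-t}$. Then $P_t$ is $O(N^{1-t})$, $O(\log 2N)$ or $O(1)$ according as $t<1$, $t=1$ or $t>1$. Define matrices indexed by $J$ by $\Sigma_{mn}=\E X_mX_n$ and $T_{mn}=(1+|m-n|)^{-\gamma}$. For $m\in J$ and $t>0$, we have $\sum_{n\in J}(T_{mn})^t\le P_{t\gamma}$.

Let $k\in\{1,3\}$. By the Schur product theorem, the matrix with entries $(\Sigma_{mn})^k$ is positive semidefinite, so its entries have a nonnegative sum. The identity
\begin{equation}
|x|^k=2\max(x,0)^k-x^k
\label{oddEq}
\end{equation}
then gives $\sum_{m,n}|\Sigma_{mn}|^k\le2NP_{k\gamma}$. By the Cauchy-Schwarz inequality,
\[
\tr\Sigma^2\le 2N\sqrt{P_\gamma P_{3\gamma}}\ ,
\]
which is the required bound for $\gamma\le\frac12$.

For $\gamma>\frac12$, we apply (\ref{oddEq}) to eigenvalues instead of entries. The matrix $T$ is positive semidefinite, because $(1+|k|)^{-\gamma}$ is a mixture of the positive definite sequences $e^{-t|k|}$, $t>0$. The matrix $B=T-\Sigma$ has nonnegative entries, so $\tr B^3\ge0$. Since $\Sigma$ is positive semidefinite, the $i$-th largest eigenvalue of $B$ is at most that of $T$. In terms of the Schatten $3$-norm, (\ref{oddEq}) thus gives $\|B\|_3^3\le2\|T\|_3^3$, and so $\|\Sigma\|_3\le3\|T\|_3$. If $l\le m\le n$, then $T_{ln}\le\sqrt{T_{lm}T_{mn}}$. Hence
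\[
\tr T^3\le6\sum_{l\le m\le n}(T_{lm})^{3/2}(T_{mn})^{3/2}\le6NP_{3\gamma/2}^2\ .
\]
As $\tr\Sigma\le N$, we conclude that $\tr\Sigma^2\le(\tr\Sigma\,\tr\Sigma^3)^{1/2}\le13\,NP_{3\gamma/2}$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{squareThm}(a):}
We feed Lemma \ref{HSLem} into the block argument of~\cite{Abdesselam}. The variables $Y_n=X_n^2-\E X_n^2$ satisfy $\E Y_mY_n=2(\E X_mX_n)^2$. Choose $\beta$ with $1-D(\gamma)/2<\beta<1-\alpha$, so that in particular $\beta>\frac12$. For $k\ge0$ and $i\ge1$, let $S_{k,i}$ be the sum of the $Y_n$ over the dyadic block $(i-1)2^k<n\le i2^k$. By Chebyshev's inequality,
\[
\mathbb{P}\left(|S_{k,i}|>(i2^k)^\beta\right)=O\left((k+1)\,2^{k(2-D(\gamma)-2\beta)}\,i^{-2\beta}\right)\ ,
\]
which is summable over $(k,i)$. By the Borel-Cantelli lemma, $Z=\sup_{k,i}|S_{k,i}|(i2^k)^{-\beta}$ is almost surely finite. The binary expansion of $N$ splits $\{1,\ldots,N\}$ into at most $1+\log_2N$ dyadic blocks, each with $i2^k\le N$. Thus $|W_N|\le Z(1+\log_2N)N^{\beta-1}=o(N^{-\alpha})$. \qed

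\medskip
From now on, $F_L(x)=\sum_{|n|<L}(1-|n|/L)e(nx)$ is the Fej\'er kernel. It satisfies $0\le F_L\le L$ and vanishes at the nonzero points of $\frac1L\mathbb{Z}/\mathbb{Z}$.

\medskip
\noindent{\bf Proof of Theorem \ref{critThm}(a):}
A theorem of Hardy and Littlewood~\cite[Ch. XII, \S3]{Zygmund} states that a sequence with $\sum_{n\in\mathbb{Z}}(1+|n|)|c_n|^3<\infty$ is the sequence of Fourier coefficients of a function in $L^3(\T)$. So there is a real $g\in L^3(\T)$ with $\wh g(0)=1$ and $\wh g(n)=\Phi(|n|)$ for $n\ne0$. For $\mu\in\M_\Phi$, the real trigonometric polynomial $v=F_L*g-F_L*\mu$ has nonnegative coefficients, so $\int v^3\ge0$. Also $v\le F_L*g$. By (\ref{oddEq}), $\|v\|_3^3\le2\|g\|_3^3$. Therefore $\|F_L*\mu\|_3\le3\|g\|_3$ for all $L$, and weak compactness in $L^3(\T)$ provides the density. \qed

\medskip
We will use the classical energy criterion~\cite[Ch. III]{KahaneS}: if $0<s<1$ and a finite positive measure satisfies $\sum_{n\ne0}|\wh\mu(n)|^2|n|^{s-1}<\infty$, then it vanishes on Borel sets of Hausdorff dimension less than $s$. Summing over dyadic ranges of $n$, we get, for $t>0$,
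\begin{equation}
\sum_{|n|\le N}|\wh\mu(n)|^2=O(N^{1-t})\ \ \Longrightarrow\ \ \mu(E)=0\ \text{ whenever }\ \dim E<\min(t,1)\ .
\label{energyEq}
\end{equation}

\noindent{\bf Proof of Theorem \ref{dimThm}(a):}
For a weakly stationary sequence,
\begin{equation}
N\sum_{|n|\le N}\wh\mu(n)^2\le\sum_{m,n=1}^{2N}(\E X_mX_n)^2\ .
\label{ToeplitzEq}
\end{equation}
By Lemma \ref{HSLem}, we may apply (\ref{energyEq}) with any $t\in(0,D(\gamma))$, which proves the first claim. If $\gamma>\frac23$ and $\mu\ne0$, the second claim is Theorem \ref{critThm}(a) for $\mu/\mu(\T)$ and $\Phi(n)=K(1+n)^{-\gamma}/\mu(\T)$. \qed

\section{Proof of parts (b)}

In this section, a \emph{density} is a nonnegative trigonometric polynomial of integral one, identified with the measure it defines. A probability measure is \emph{$(s,\eps)$-concentrated} if it gives mass more than $1-\eps$ to the union of finitely many open arcs $I_j$ with $\sum_j|I_j|^s<\eps$. This condition is open in the weak topology.

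Let $\Phi$ be positive and nonincreasing, let $0<s\le1$ and let $0<\eps<1$. An \emph{$\eps$-pair} for $(\Phi,s)$ consists of two even densities $G,H$ such that $G$ is $(s,\eps)$-concentrated and
\begin{equation}
\forall n\ne0,\ \ \ |\wh G(n)|\le\eps\ \ \ {\rm and}\ \ \ |\wh G(n)|+\eps\wh H(n)\le\eps\,\Phi(2|n|)\ .
\label{pairEq}
\end{equation}
Thus $G$ may have coefficients much larger than $\Phi$, as long as $H$ has negative ones to compensate.

\begin{Lemma}\label{glueLem}
Suppose $(\Phi,s)$ has an $\eps$-pair for every $\eps\in(0,1)$. Then the measures carried by a Borel set of zero $s$-dimensional Hausdorff measure form a residual subset of $\M_\Phi$.
\end{Lemma}

\noindent{\bf Proof:}
Let $U_k$ be the open set of $(s,2^{-k})$-concentrated measures in $\M_\Phi$. If $\mu$ lies in every $U_k$, with corresponding unions of arcs $E_k$, then $\limsup E_k$ has full $\mu$-measure and zero $s$-dimensional Hausdorff measure. So it suffices to prove that each $U_k$ is dense. Any $\mu\in\M_\Phi$ is the weak limit of $F_d*\mu$ as $d\to\infty$. We therefore fix $d$ and approximate the even density $f=F_d*\mu$, which satisfies $f\le d$ and $\wh f(n)\le(1-\frac1d)\Phi(|n|)$ for $n\ne0$.

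Let $\kappa=2F_{2d}$. Then $|\wh f(m)|\le\wh\kappa(m)\le2$ for all $m$, and $0\le\kappa\le\sum_m\wh\kappa(m)=4d$. Given an $\eps$-pair, consider the even nonnegative polynomial
\[
f_\eps=fG+\eps\kappa H\ .
\]
Its coefficients are
\begin{equation}
\wh{f_\eps}(n)=\wh f(n)+\eps\wh\kappa(n)+\sum_{m\ne n}\left[\wh f(m)\wh G(n-m)+\eps\wh\kappa(m)\wh H(n-m)\right]\ .
\label{convEq}
\end{equation}
Each bracket has absolute value at most $2\eps\wh\kappa(m)$. Hence $|\wh{f_\eps}(n)-\wh f(n)|\le8d\eps$ for all $n$, and $f_\eps/\wh{f_\eps}(0)\to f$ weakly as $\eps\to0$.

By (\ref{pairEq}), each bracket is also bounded from above by
\[
\wh\kappa(m)\left(|\wh G(n-m)|+\eps\wh H(n-m)\right)\le\eps\,\wh\kappa(m)\,\Phi(2|n-m|)\ .
\]
If $|n|\ge4d$, then $\wh\kappa(n)=0$, and $2|n-m|\ge|n|$ whenever $\wh\kappa(m)\ne0$. In this case (\ref{convEq}) gives $\wh{f_\eps}(n)\le\wh f(n)+4d\eps\,\Phi(|n|)$. If $0<|n|<4d$, we use $8d\eps\le8d\eps\,\Phi(|n|)/\Phi(4d)$. Altogether,
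\[
\wh{f_\eps}(n)\le\left(1-\frac1d+C\eps\right)\Phi(|n|)
\]
for all $n\ne0$, with $C$ depending only on $d$ and $\Phi$. So $f_\eps/\wh{f_\eps}(0)\in\M_\Phi$ for small $\eps$. Finally, the integral of $f_\eps$ outside the arcs attached to $G$ is at most $d\eps+4d\eps$. Therefore $f_\eps/\wh{f_\eps}(0)\in U_k$ for small $\eps$. \qed

\medskip
It remains to build $\eps$-pairs. We start with a standard random choice.

\begin{Lemma}\label{atomLem}
For every integer $r\ge2$ and every $\delta\in(0,1)$, there is a symmetric probability measure $\rho$, supported on at most $6\delta^{-2}\log(2r)$ points, with $|\wh\rho(n)|\le\delta$ for $0<|n|<r$.
\end{Lemma}

\noindent{\bf Proof:}
Take $p=\lceil2\delta^{-2}\log(2r)\rceil$ independent uniform points $\tau_j\in\T$, and put mass $\frac1{2p}$ at each of the points $\pm\tau_j$. Then $\wh\rho(n)=\frac1p\sum_j\cos(2\pi n\tau_j)$. By Hoeffding's inequality, the conclusion fails with probability at most $2(r-1)e^{-p\delta^2/2}<1$. \qed

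\medskip
For $L\ge2$, we will smooth with the Fej\'er-Korovkin kernel
\[
V_L(x)=\frac{2}{L+1}\left|\sum_{k=1}^L\sin\left(\frac{\pi k}{L+1}\right)e(kx)\right|^2\ .
\]
It is an even density of degree less than $L$, its coefficients lie in $[0,1]$, and $\wh{V_L}(1)=\cos\frac{\pi}{L+1}$. Writing $\|x\|$ for the distance to the nearest integer, we have
\begin{equation}
\|x\|^2\le\frac{1-\cos2\pi x}{8}\ \ \ \ {\rm and}\ \ \ \ \frac{1-\wh{V_L}(1)}{8}\le\frac1{L^2}\ .
\label{momentEq}
\end{equation}
Below, $C_\eps$ denotes constants which depend only on $\eps$.

\begin{Lemma}\label{coneLem}
Let $\eps\in(0,1)$, let $q$ be an odd prime, and let $h,r$ be integers with $2/\eps\le h\le q$ and $2\le r\le q$. Put $N=16hq^2r$. There are even densities $G,H$ of degree less than $N$ such that
\begin{equation}
\forall n\ne0,\ \ \ |\wh G(n)|\le\eps\ \ \ {\rm and}\ \ \ |\wh G(n)|+\eps\wh H(n)\le\frac{2\eps}{qh}\ .
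\label{coneEq}
\end{equation}
Moreover, $G$ gives mass more than $1-\eps$ to a union of at most $C_\eps hq^2\log r$ open arcs, each of length at most $C_\eps/N$.
\end{Lemma}

\noindent{\bf Proof:}
We first attach to each point of $\T^4$ a concentrated density on $\T$. Let $(L_1,L_2,L_3,L_4)=(h,q,q,r)$, $M_1=1$ and $M_{i+1}=2L_iM_i$, so that $M_5=N$. For $\mathbf{n}\in\mathbb{Z}^4$, put $\ell(\mathbf{n})=\sum_{i=1}^4n_iM_i$. Then
\begin{equation}
\ell(\mathbf{n})=0\ \text{ and }\ |n_i|<2L_i\ \text{ for all } i\ \ \Longrightarrow\ \ \mathbf{n}=0\ ,
\label{digitEq}
\end{equation}
since the first nonzero $n_i$ would be divisible by $2L_i$. In particular, $\ell$ is injective on the box $\mathcal{B}=\{\mathbf{n}\ |\ \forall i,\ |n_i|<L_i\}$, where it also satisfies $|\ell(\mathbf{n})|<N$. For $\theta\in\T^4$, define
\[
R_\theta(x)=\prod_{i=1}^4V_{L_i}(M_ix-\theta_i)=\sum_{\mathbf{n}\in\mathcal{B}}v(\mathbf{n})\,e(-\mathbf{n}\cdot\theta)\,e(\ell(\mathbf{n})x)\ ,
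\]
where $v(\mathbf{n})=\prod_i\wh{V_{L_i}}(n_i)\in[0,1]$. By (\ref{digitEq}), $R_\theta$ is a density and
\[
\int_\T R_\theta(x)\cos2\pi(M_ix-\theta_i)\,dx=\wh{V_{L_i}}(1)\ .
\]
By (\ref{momentEq}), $\int R_\theta(x)\|M_ix-\theta_i\|^2dx\le L_i^{-2}$. So, with $A=4/\sqrt\eps$, the set
\[
E_\theta=\{x\in\T\ |\ \forall i,\ \|M_ix-\theta_i\|<A/L_i\}
\]
has $R_\theta$-mass at least $1-\eps/4$.

The grid $\Gamma_i=\{y\in\T\ |\ M_iy=\theta_i\}$ has spacing $1/M_i$, and a point $x\in E_\theta$ is at distance less than $2A/M_{i+1}$ from some $y_i\in\Gamma_i$. There is only one choice for $y_1$. For $i\le3$ we have $\|y_{i+1}-y_i\|<3A/M_{i+1}$, which leaves at most $7A$ choices for $y_{i+1}$ once $y_i$ is known. Hence $E_\theta$ is covered by at most $(7A)^3$ open arcs of length $4A/N$.

We now choose the points $\theta$. Let $\nu$ be a quadratic nonresidue modulo $q$, and let $Q(b)=b_1^2-\nu b_2^2$ for $b\in\mathbb{F}_q^2$. This is the norm form of $\mathbb{F}_{q^2}$ over $\mathbb{F}_q$. It takes the value zero once and every other value $q+1$ times, so
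\begin{equation}
\forall u\in\mathbb{F}_q\setminus\{0\},\ \ \ \sum_{b\in\mathbb{F}_q^2}e\left(\frac{uQ(b)}{q}\right)=-q\ .
\label{normEq}
\end{equation}
What matters is that the sign is negative for every $u$. For integers $|a|<h$, let $w_a=\frac1h(1-\frac{|a|}h)$. These weights add up to one. Put
\[
\theta(a,b,\tau)=\left(\frac ah,\ \frac{ab_1}q,\ \frac{ab_2}q,\ \frac{aQ(b)}q+\tau\right)\ ,\ \ \ \ 
H_\tau=\frac1hV_h+\sum_{0<|a|<h}\frac{w_a}{q^2}\sum_{b\in\mathbb{F}_q^2}R_{\theta(a,b,\tau)}\ .
\]
For each $\tau\in\T$, this is a density with frequencies in $\ell(\mathcal{B})$. For $\mathbf{n}\in\mathcal{B}$, we have
\[
\wh{H_\tau}(\ell(\mathbf{n}))=v(\mathbf{n})\,\sigma(\mathbf{n})\,e(-n_4\tau)\ ,
\]
where
\[
\sigma(\mathbf{n})=\frac1h\mathbf{1}_{\{n_2=n_3=n_4=0\}}+\sum_{0<|a|<h}\frac{w_a}{q^2}\,e\left(-\frac{an_1}h\right)\sum_{b\in\mathbb{F}_q^2}e\left(-\frac{a\,(n_2b_1+n_3b_2+n_4Q(b))}{q}\right)\ .
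\]
All the $a$'s in this sum are invertible modulo $q$. Let $\mathbf{n}\ne0$. If $n_2=n_3=n_4=0$, then $\sigma(\mathbf{n})=\frac1hF_h(n_1/h)=0$. If $n_4=0$ and $(n_2,n_3)\ne(0,0)$, the sum over $b$ vanishes and again $\sigma(\mathbf{n})=0$. If $n_4\ne0$, then $n_4$ is invertible modulo $q$ and we can complete the square:
\[
n_2b_1+n_3b_2+n_4Q(b)=n_4Q(b-b^*)+c\ ,
\]
where $b^*\in\mathbb{F}_q^2$ and $c\in\mathbb{F}_q$ depend only on $\mathbf{n}$. With $t=n_1/h+c/q$, (\ref{normEq}) gives
\[
\sigma(\mathbf{n})=-\frac1q\sum_{0<|a|<h}w_a\,e(-at)=\frac{1-F_h(t)}{qh}\le\frac1{qh}\ .
\]

Take $\rho$ from Lemma \ref{atomLem} with $\delta=\eps$, and define $H=H_0$ and $G=\int H_\tau\,d\rho(\tau)$. These densities have real coefficients, so they are even. We have just shown that $\wh H(n)\le\frac1{qh}$ for $n\ne0$. Moreover, $\wh G(\ell(\mathbf{n}))=\wh H(\ell(\mathbf{n}))\wh\rho(n_4)$, and both sides vanish when $n_4=0$ and $\mathbf{n}\ne0$. Hence $|\wh G(n)|\le\eps|\wh H(n)|$ for all $n\ne0$. Since $|\wh H|\le1$ and $|\wh H|+\wh H=2\max(\wh H,0)$, this proves (\ref{coneEq}).

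Apart from the term $\frac1hV_h$, of mass at most $\eps/2$, the density $G$ is a positive combination of at most $12\eps^{-2}hq^2\log(2r)$ of the $R_\theta$. Its mass outside the corresponding sets $E_\theta$ is at most $\eps/2+\eps/4$. Covering these sets as above finishes the proof. \qed

\medskip
At the critical exponent, we share the mass among many scales.

\medskip
\noindent{\bf Proof of Theorem \ref{critThm}(b):}
By Lemma \ref{glueLem}, we need an $\eps$-pair for $(\Phi,1)$, for any given $\eps\in(0,1)$. We may assume $\Phi(n)\to0$. Otherwise we use $\min(\Phi(n),n^{-1/2})$, for which the series still diverges and whose pairs are also pairs for $\Phi$. Let $\phi_j=\Phi(2^{j+1})-\Phi(2^{j+2})\ge0$ for $j\ge0$. For $j\ge3$, put
\[
x_j=\frac{2^{2j/3}\,\Phi(2^{j+1})}{(\log j)^{2/3}}\ ,\ \ \ \ y_j=\frac{2^{2j/3}\,\phi_j}{(\log j)^{2/3}}\ .
\]
Grouping the terms with $2^{j+1}\le n<2^{j+2}$ in the hypothesis shows that $\sum x_j^3=\infty$. Since $\Phi(2^{j+1})=\sum_{i\ge0}\phi_{j+i}$ and $\log(j+i)\le(1+i)\log j$, we have
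\[
x_j\le\sum_{i\ge0}(1+i)2^{-2i/3}\,y_{j+i}\ .
\]
By Minkowski's inequality, $\sum y_j^3=\infty$. Let $z_j=\min(y_j,1)$ if $y_j\ge1/j$, and $z_j=0$ otherwise. Then $\sum z_j^3=\infty$ as well.

Let $j_0$ be a large integer. As $z_j\le1$, there is a finite set $S$ of indices $j\ge j_0$, all with $z_j>0$, such that $\Lambda=\sum_{j\in S}z_j^3$ lies in $[j_0,j_0+1]$. For $j\in S$, let
\[
r_j=\left\lceil\Lambda^{5/4}z_j^{-3}\log j\right\rceil\ .
\]
For large $j_0$, we have $2\le r_j\le j^5$, because $\Lambda\le j+1$ and $z_j\ge1/j$. Bertrand's postulate gives a prime $q_j$ such that $N_j=16q_j^3r_j$ lies in $[2^{j-3},2^j]$. For large $j_0$, we also have $q_j\ge\max(r_j,2/\eps)$. Let $G_j,H_j$ be given by Lemma \ref{coneLem} with $h=q=q_j$ and $r=r_j$, and set
\[
G=\sum_{j\in S}\frac{z_j^3}{\Lambda}\,G_j\ ,\ \ \ \ H=\sum_{j\in S}\frac{z_j^3}{\Lambda}\,H_j\ .
\]
The arcs of all the $G_j$ together have $G$-mass more than $1-\eps$. Their total length is at most
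\[
C_\eps\sum_{j\in S}\frac{\log r_j}{r_j}\le5C_\eps\,\Lambda^{-5/4}\sum_{j\in S}z_j^3=5C_\eps\,\Lambda^{-1/4}\ ,
\]
which is less than $\eps$ for large $j_0$. Next, $q_j^{-2}\le(128\,r_j2^{-j})^{2/3}$. So, with an absolute constant $C$ and for large $j_0$,
\[
\frac{z_j^3}{\Lambda\,q_j^2}\le C\Lambda^{-1/6}\,z_j\,(\log j)^{2/3}\,2^{-2j/3}\le C\Lambda^{-1/6}\phi_j\le\frac{\phi_j}2\ .
\]
Since $G_j$ and $H_j$ have degree less than $2^j$, (\ref{coneEq}) shows that, for $n\ne0$, we have $|\wh G(n)|\le\eps$ and
\[
|\wh G(n)|+\eps\wh H(n)\le\eps\sum_{j\,:\,2^j\ge|n|}\phi_j\le\eps\,\Phi(2|n|)\ .
\]
Thus $G,H$ form an $\eps$-pair. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{dimThm}(b):}
Let $\Phi(n)=(1+n)^{-\gamma}$. Each $\mu\in\M_\Phi$ is the spectral measure of a stationary Gaussian sequence of variance one which satisfies (\ref{Hyp}) with $K=1$. By part (a), any Borel set carrying $\mu$ has dimension at least $D(\gamma)$. The case $\gamma=\frac23$ therefore follows from Theorem \ref{critThm}(b).

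Suppose $\gamma<\frac23$. It is enough to find $\eps$-pairs for $(\Phi,s)$ for all $s\in(D(\gamma),1)$ and $\eps\in(0,1)$. Indeed, Lemma \ref{glueLem} along a sequence $s\downarrow D(\gamma)$, together with Baire's theorem, then gives a measure in $\M_\Phi$ carried by a set of dimension at most $D(\gamma)<1$. Fix $s$ and $\eps$, and choose $\eta\in(\gamma,\frac23)$ with $D(\eta)<s$.

If $\eta\le\frac13$, take a large integer $N$, and let $\rho$ be given by Lemma \ref{atomLem} with $r=N$ and $\delta=N^{-\eta}$. Put $G=V_N*\rho$ and $H=1$. As $G$ has degree less than $N$, (\ref{pairEq}) holds once $N^{-\eta}\le\eps\,\Phi(2N)$. By (\ref{momentEq}), the open arcs of radius $2/(N\sqrt\eps)$ around the atoms of $\rho$ have $G$-mass at least $1-\eps/4$. The $s$-th powers of their lengths add up to at most $C_\eps N^{2\eta-s}\log N$, which tends to zero.

If $\eta>\frac13$, take a large prime $q$ and apply Lemma \ref{coneLem} with
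\[
(h,r)=\left\{
\begin{array}{lll}
\left(\lceil q^{(3\eta-1)/(1-\eta)}\rceil,\ q\right) & {\rm if} & 1/3<\eta\le1/2\ ,\\[2pt]
\left(q,\ \lceil q^{(2-3\eta)/\eta}\rceil\right) & {\rm if} & 1/2<\eta<2/3\ .
\end{array}
\right.
\]
Both exponents lie in $(0,1]$, so this is allowed for large $q$. Up to bounded factors, $N$ is $q^{2/(1-\eta)}$ in the first case and $q^{2/\eta}$ in the second. In both cases,
\[
qh\asymp N^{\eta}\ \ \ \ {\rm and}\ \ \ \ hq^2\asymp N^{D(\eta)}\ .
\]
The first relation gives $\frac2{qh}\le\Phi(2N)$ for large $q$. As $G$ and $H$ have degree less than $N$, (\ref{coneEq}) then implies (\ref{pairEq}). By the second relation, the $s$-th powers of the lengths of the arcs add up to $O(N^{D(\eta)-s}\log N)$, which again tends to zero. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{squareThm}(b):}
For $\gamma<\frac23$, take the sequence of Theorem \ref{dimThm}(b). For $\gamma\ge\frac23$, take independent standard Gaussian variables. Fix $\alpha>D(\gamma)/2$, and let $v_N=N^{2\alpha}\E W_N^2$. We claim that $v_N$ is unbounded. In the independent case, $v_N=2N^{2\alpha-1}$. In the other case, (\ref{ToeplitzEq}) gives
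\[
\sum_{|n|\le N}\wh\mu(n)^2\le2N\,\E W_{2N}^2\ .
\]
If $v_N$ were bounded, (\ref{energyEq}) would apply with $t=2\alpha$. This is impossible, since $\mu$ is carried by a set of dimension $D(\gamma)<\min(2\alpha,1)$.

Diagonalizing the covariance matrix shows that $N^\alpha W_N$ has the law of $\sum_j\lambda_j(Z_j^2-1)$, where the $Z_j$ are independent standard Gaussian variables and $2\sum_j\lambda_j^2=v_N$. Hence, for real $t$,
\[
\left|\E\exp(itN^\alpha W_N)\right|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}\le(1+2t^2v_N)^{-1/4}\ .
\]
Integrate in $t$ against the standard Gaussian law. By dominated convergence, $\E\exp(-\frac12N^{2\alpha}W_N^2)\to0$ along any subsequence on which $v_N\to\infty$. So $N^\alpha|W_N|\to\infty$ in probability along that subsequence, and almost surely along a further one. \qed

\end{document}
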